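\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\LF}{L^2_{\mathcal F}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Carleman estimates with convex weights for stochastic Schr\"odinger equations of fourth and higher order in any dimension, and their applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $i\,dy+(-\Delta)^my\,dt=f\,dt+g\,dw$, $m\ge2$, with clamped boundary conditions on a bounded smooth domain of $\R^n$. Outside the observation region, the weight is assumed to be strictly convex, without critical points, and to have negative normal derivative on the boundary. We prove an internal Carleman estimate at each Sobolev level $0,\dots,2m-1$. At level zero it contains no derivative of $y$ or of $g$. For $m=2$ and $H^4$-valued solutions we also prove a Carleman estimate with observation on a part of the boundary. Under the same geometric conditions we deduce observability, unique continuation, and exact controllability with an additional control in the diffusion term. The internal results hold in $L^2$ for bounded adapted coefficients.
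\end{abstract}

\section{Introduction}

The fourth order Schr\"odinger equation
$$iy_t+\Delta^2y=0$$
is the principal part of the models of Karpman and Shagalov \cite{KS} for waves with higher order dispersion. For its stochastic version on an interval, Gao \cite{Gao} proved an internal and a boundary Carleman estimate. His internal estimate observes both $y$ and $y_{xxx}$ and involves two derivatives of the diffusion term. It gives observability in $H^3$, for coefficients in $W^{4,\infty}$.

The purpose of this paper is to extend both estimates to every space dimension, and the internal one to every order $2m\ge4$ and to $L^2$ solutions. The $L^2$ estimate improves on \cite{Gao} already on an interval.

Deterministic Carleman estimates for the fourth order Schr\"odinger equation are known on an interval \cite{Zheng,CT}, and on $\R^n$ for a separable operator \cite{LY}. For time-independent coefficients in several dimensions, controllability has been studied by multipliers; see \cite{WC}. Le Rousseau and Robbiano \cite{LR} proved Carleman estimates for the clamped bi-Laplacian. Le Rousseau and Zongo \cite{LZo} treated $\Delta^2-\sigma^4$ when the Carleman parameter is at least a multiple of $\sigma$. Fourth order parabolic operators in several dimensions are considered in \cite{GK,CFT,LW1}, and second order stochastic Schr\"odinger equations in \cite{Lu1,Lu2}. We know of no earlier Carleman estimate for $i\partial_t+\Delta^2$ in dimension $n\ge2$ with a clamped, unobserved part of the boundary, even without noise.

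In place of the pointwise identity of \cite{Gao}, we prove a weighted estimate for $(-\Delta)^m-\tau$ which is uniform in \emph{all} $\tau\in\R$. Its main ingredient is an estimate without loss in a thin boundary layer (Lemma \ref{layer}). Several other ingredients are classical: the first order multiplier \cite{Lions}, the iteration of the Carleman estimate for the Laplacian (see \cite{KLU}), the factorization in the normal variable (see \cite{LR,LZo}), the Fourier transform in time applied to a resolvent estimate \cite{BZ}, and the subtraction of a stochastic convolution \cite{DZ}. Carleman estimates with sources of negative order were used for parabolic equations in \cite{IY}.

We use the following assumptions and notation.

(H1) $T>0$, $n\ge1$ and $m\ge2$. The set $G\subset\R^n$ is a bounded domain with $C^\infty$ boundary $\Gamma$ and outward normal $\nu$, and $Q=G\times(0,T)$. We put
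$$\kappa=1\ \text{ if }n=1,\qquad \kappa=2-m\ \text{ if }n\ge2 .$$

(H2) $w$ is a real Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, and $\{\mathcal F_t\}$ is its augmented natural filtration. The spaces $\LF(0,T;H)$ and $L^\infty_{\mathcal F}(0,T;H)$ consist of the progressively measurable $H$-valued processes that are, respectively, square integrable and bounded.

(H3) Functions are complex valued, and $(\cdot,\cdot)$, $\|\cdot\|$ refer to $L^2(G)$. Let $A=(-\Delta)^m$ with domain $H^{2m}(G)\cap H^m_0(G)$. For $s\ge0$, $X_s$ is the domain of $A^{s/2m}$ and $X_{-s}$ is its dual; the pairing $\langle\cdot,\cdot\rangle$ extends $(\cdot,\cdot)$. For $r\ge1$, $s\in\R$, integers $j\ge0$ and open $U\subset G$, set
$$\|v\|_{s,r}=\|(A+r^{2m})^{s/2m}v\|,\qquad
\|v\|_{H^j_r(U)}^2=\sum_{q=0}^jr^{2(j-q)}\|\nabla^qv\|^2_{L^2(U)}.$$
Here $\nabla^qv$ is the tensor of all derivatives of order $q$. We omit $U$ when $U=G$.

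(H4) $\alpha\in C^\infty(\overline G)$ is real and negative. For $\lambda>0$,
$$\rho(t)=\frac{\lambda}{t(T-t)},\qquad \theta(x,t)=e^{\rho(t)\alpha(x)}.$$

Each result requires one of the following geometric conditions.

(I) $G_0=O\cap G$ with $O\subset\R^n$ open. On $\overline G\setminus O$ we have $\nabla\alpha\ne0$ and $\nabla^2\alpha>0$. On $\Gamma\setminus O$ we have $\partial_\nu\alpha<0$.

(B) $\Gamma_0\subset\Gamma$ is relatively open. On $\overline G$ we have $\nabla\alpha\ne0$ and $\nabla^2\alpha>0$. On $\Gamma\setminus\Gamma_0$ we have $\partial_\nu\alpha<0$.

For example, let $\alpha=|x-x_0|^2-c$ with $x_0\notin\overline G$ and $c$ large. Then $O$ and $\Gamma_0$ can be any open neighbourhoods of $\{x\in\Gamma:(x-x_0)\cdot\nu\ge0\}$. If $n=1$, every nonempty open $G_0$ satisfies (I) for some $\alpha$; see Remark \ref{R1}.

\subsection{Carleman estimates for the forward equation and their applications}

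Consider
\begin{equation}\label{eq}
i\,dy+Ay\,dt=f\,dt+g\,dw\quad\text{in }(0,T).
\end{equation}
The equation is understood in integrated form in $X_{-2m}$. It includes the boundary conditions $y=\partial_\nu y=\dots=\partial_\nu^{m-1}y=0$.

\begin{theorem}\label{T1}
Assume (I). Let $j\in\{0,\dots,2m-1\}$ and $p\in\R$. There are $C,\lambda_0>0$, independent of $T$, with the following property. If $\lambda\ge\lambda_0(T+T^2)$ and
$$y\in\LF(0,T;X_j),\quad f\in\LF(0,T;X_{j-2m+1}),\quad g\in\LF(0,T;X_{j-m+\frac12})$$
satisfy (\ref{eq}), then
\begin{multline}\label{car1}
E\int_0^T\rho^{p+\kappa}\|\theta y\|^2_{H^j_\rho}dt\\
\le CE\int_0^T\rho^p\Big(\rho\|\theta y\|^2_{H^j_\rho(G_0)}+\|\theta f\|^2_{j-2m+1,\rho}+\rho\|\theta g\|^2_{j-m+\frac12,\rho}\Big)dt .
\end{multline}
In particular, if $y,f,g\in\LF(0,T;L^2(G))$, the choice $j=0$, $p=4m-2$ gives
\begin{multline}\label{carL2}
E\int_Q\rho^{4m-2+\kappa}\theta^2|y|^2dxdt\\
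\le CE\int_0^T\!\!\int_{G_0}\rho^{4m-1}\theta^2|y|^2dxdt+CE\int_Q\theta^2\big(|f|^2+\rho^{2m}|g|^2\big)dxdt .
\end{multline}
\end{theorem}

\begin{remark}\label{R1}
Let $n=1$, $m=2$ and $G=(0,1)$. The weight in \cite[Theorem 1.1]{Gao} corresponds to $\alpha=e^{\mu(\psi+3)}-e^{5\mu}$, where $0\le\psi\le1$, $\psi'\ne0$ outside $G_0$, and $\psi'(0)>0>\psi'(1)$. It satisfies (I) for each fixed large $\mu$. Since $\rho\|v\|_{3/2,\rho}^2\le\|v\|_{2,\rho}^2$, the case $j=3$, $p=0$ of (\ref{car1}) gives that theorem, with constants depending on $\mu$. (The local terms in $y_x,y_{xx}$ are removed by interpolation, as in \cite{Gao}.) Estimate (\ref{carL2}) keeps the powers $\rho^7$ for $y$ and $\rho^4$ for $g$, and needs none of $y_{xxx}$, $g_x$, $g_{xx}$ on the right. For $m=2$ and $n\ge2$ the power on the left is $\rho^6$, as in the parabolic estimates of \cite{GK,CFT}.
\end{remark}

We apply Theorem \ref{T1} to
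\begin{equation}\label{eqab}
i\,dy+Ay\,dt=(ay+f)dt+(by+g)dw,\qquad y(0)=y_0 .
\end{equation}

\begin{corollary}\label{C1}
Assume (I) and $a,b\in L^\infty_{\mathcal F}(0,T;L^\infty(G))$. There is $C$ such that, for $y_0\in L^2(G)$ and $f,g\in\LF(0,T;L^2(G))$, the solution of (\ref{eqab}) satisfies
$$\sup_{0\le t\le T}E\|y(t)\|^2\le CE\int_0^T\big(\|y\|^2_{L^2(G_0)}+\|f\|^2+\|g\|^2\big)dt .$$
In particular, if $f=g=0$ and $y=0$ in $G_0\times(0,T)$ a.s., then $y=0$ in $Q$ a.s.
\end{corollary}

Our second estimate has a boundary observation.

\begin{theorem}\label{T2}
Let $m=2$ and assume (B). There are $C,\lambda_0>0$, independent of $T$, with the following property. If $\lambda\ge\lambda_0(T+T^2)$ and $y\in\LF(0,T;X_4)$, $f\in\LF(0,T;X_0)$, $g\in\LF(0,T;X_2)$ satisfy (\ref{eq}), then
\begin{multline}\label{car2}
E\int_0^T\rho^{\kappa}\|\theta y\|^2_{H^3_\rho}dt\le CE\int_0^T\!\!\int_{\Gamma_0}\theta^2\big(\rho^3|\Delta y|^2+\rho|\partial_\nu\Delta y|^2\big)d\Gamma dt\\
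+CE\int_0^T\big(\|\theta f\|^2+\|\theta g\|^2_{H^2_\rho}\big)dt .
\end{multline}
\end{theorem}

For $n=1$ this is the inequality of \cite[Theorem 1.2]{Gao}. No tangential or time derivative of the two traces is needed when $n\ge2$.

\begin{corollary}\label{C2}
Let $m=2$, and assume (B) and $a,b\in L^\infty_{\mathcal F}(0,T;W^{4,\infty}(G))$. There is $C$ such that, for $y_0\in X_4$ and $f,g\in\LF(0,T;X_4)$, the solution of (\ref{eqab}) satisfies
$$\sup_{0\le t\le T}E\|y(t)\|_{X_3}^2\le CE\int_0^T\big(\|\Delta y\|^2_{L^2(\Gamma_0)}+\|\partial_\nu\Delta y\|^2_{L^2(\Gamma_0)}+\|f\|_{X_3}^2+\|g\|_{X_3}^2\big)dt .$$
In particular, if $f=g=0$ and both traces vanish on $\Gamma_0\times(0,T)$ a.s., then $y=0$ in $Q$ a.s.
\end{corollary}

\subsection{Carleman estimates for the backward equation and their applications}

Theorems \ref{T1} and \ref{T2} involve neither initial nor terminal data. They therefore apply to a solution $(z,Z)$ of a backward equation, with $y=z$ and $g=Z$. We use them for
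\begin{equation}\label{back}
i\,dz+Az\,dt=(\overline az-i\overline bZ)dt+Z\,dw,\qquad z(T)=z_T .
\end{equation}

\begin{corollary}\label{C3}
i) Under the assumptions of Corollary \ref{C1}, for $z_T\in L^2(\Omega,\mathcal F_T;L^2(G))$,
$$E\|z_T\|^2\le CE\int_0^T\big(\|z\|^2_{L^2(G_0)}+\|Z\|^2\big)dt .$$
ii) Under the assumptions of Corollary \ref{C2}, for $z_T\in L^2(\Omega,\mathcal F_T;X_4)$,
$$E\|z_T\|_{X_3}^2\le CE\int_0^T\big(\|\Delta z\|^2_{L^2(\Gamma_0)}+\|\partial_\nu\Delta z\|^2_{L^2(\Gamma_0)}+\|Z\|_{X_3}^2\big)dt .$$
\end{corollary}

Now consider the system with controls $h$ and $g$
\begin{equation}\label{ctrl}
i\,dy+Ay\,dt=(ay+f+\mathcal Bh)dt+(by+g)dw,\qquad y(0)=y_0 .
\end{equation}
For internal control, $h$ takes values in $\mathcal H=L^2(G_0)$ and $\mathcal B$ is extension by zero. For boundary control, $m=2$, $h=(h_1,h_2)$ takes values in $\mathcal H=L^2(\Gamma_0)^2$, and $\mathcal B:\mathcal H\to X_{-4}$ is given by
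$$\langle\mathcal Bh,v\rangle=\int_{\Gamma_0}\big(h_1\partial_\nu\Delta\overline v-h_2\Delta\overline v\big)d\Gamma .$$
In that case (\ref{ctrl}) is solved in $X_{-4}$. By Green's formula, it is the transposition form of the problem with $y=h_1$, $\partial_\nu y=h_2$ on $\Gamma_0$ and $y=\partial_\nu y=0$ on $\Gamma\setminus\Gamma_0$.

\begin{theorem}\label{T3}
For internal control, make the assumptions of Corollary \ref{C1} and let $s=0$. For boundary control, make those of Corollary \ref{C2} and let $s=3$. Then for every $T>0$, $y_0\in X_{-s}$, $f\in\LF(0,T;X_{-s})$ and $y_1\in L^2(\Omega,\mathcal F_T;X_{-s})$, there are $h\in\LF(0,T;\mathcal H)$ and $g\in\LF(0,T;X_{-s})$ such that the solution of (\ref{ctrl}) satisfies $y(T)=y_1$ a.s.
\end{theorem}

As in \cite{Gao,Lu2}, the control $g$ acts on all of $G$. The boundary case with $n=1$ is \cite[Theorem 1.4]{Gao}. L\"u and Wang \cite{LW2} recently showed, for bounded control operators, that such a diffusion control turns samplewise deterministic controllability into stochastic controllability. Their method takes the deterministic result as an input.

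Section 2 collects facts on the spaces $X_s$ and on well-posedness. Section 3 proves the stationary estimate. Sections 4 and 5 treat internal and boundary observation, and Section 6 treats the backward equation and controllability.

\section{Function spaces and well-posedness}

We use two classical facts. First,
\begin{equation}\label{adn}
\|v\|_{H^{2m}}\le C\big(\|\Delta^mv\|_{L^2}+\|v\|_{L^2}\big),\qquad v\in H^{2m}\cap H_0^m,
\end{equation}
both on $G$ and on a half-space \cite{LM}. Second, for integers $0\le j\le2m$, $X_j=H^j(G)\cap H_0^{\min(j,m)}(G)$, with a norm equivalent to that of $H^j(G)$ \cite{Gr}.

Let $\cP^q$ be the class of operators $\sum_{l+|\beta|\le q}r^lc_{l\beta}(x)\partial^\beta$ with $c_{l\beta}\in C^\infty(\overline G)$. It is stable under the formal adjoint $*$, and $[\cP^q,\cP^{q'}]\subset\cP^{q+q'-1}$. If $R\in\cP^{2m-1}$ and $v,\phi\in X_{2m-1}$, then $(Rv,\phi)=(v,R^*\phi)$, because every boundary term has a factor with at most $m-1$ derivatives. We use this formula to define $Rv\in X_{1-2m}$ for $v\in X_0$.

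\begin{lemma}\label{scale}
The following hold with constants independent of $\Lambda\ge r\ge1$.

i) $\|v\|_{s',r}\le r^{s'-s}\|v\|_{s,r}$ for $s'\le s$. For integers $0\le j\le2m$, the norms $\|\cdot\|_{j,r}$ and $\|\cdot\|_{H^j_r}$ are equivalent on $X_j$.

ii) $\|\chi v\|_{s,r}\le C\|\chi\|_{W^{2m,\infty}}\|v\|_{s,r}$ for $|s|\le2m$.

iii) If $R\in\cP^{2m-1}$ and $0\le s\le2m-1$, then $\|Rv\|_{s-2m+1,\Lambda}\le C\|v\|_{s,\Lambda}$.
\end{lemma}

\begin{proof}
The first inequality follows from the spectral theorem. Both norms in i) are equivalent to $\|v\|_{H^j}+r^j\|v\|$. By i) and Leibniz' rule, ii) holds for $s=0$ and $s=2m$. By i), iii) holds for $s=2m-1$, both for $R$ and for $R^*$. Duality and interpolation give the remaining cases. Interpolation between powers of one positive self-adjoint operator introduces no constant.
\end{proof}

Commutator and conjugation identities between these operators and $A$ hold on $X_{2m}$. By density they hold on $X_0$, as identities in $X_{-2m}$.

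Let $|s|\le2m$ and $a,b\in L^\infty_{\mathcal F}(0,T;W^{2m,\infty}(G))$. If $s=0$, it is enough that $a,b\in L^\infty_{\mathcal F}(0,T;L^\infty(G))$. Then $a,b$ act boundedly on $X_s$, and $e^{itA}$ is a unitary group on $X_s$. The standard theory \cite[Chapters 3 and 4]{LZ} gives the following. For $y_0\in X_s$ and $f,g\in\LF(0,T;X_s)$, equation (\ref{eqab}) has a unique solution, which is mean square continuous in $X_s$. For $z_T\in L^2(\Omega,\mathcal F_T;X_s)$, equation (\ref{back}) has a unique solution, and
\begin{equation}\label{bwp}
\sup_tE\|z(t)\|_{X_s}^2+E\int_0^T\|Z\|^2_{X_s}dt\le CE\|z_T\|^2_{X_s}.
\end{equation}
For (\ref{eqab}), It\^o's formula gives
$$\frac d{dt}E\|y\|^2_{X_s}=E\big(2\operatorname{Im}(ay+f,y)_{X_s}+\|by+g\|_{X_s}^2\big).$$
Gronwall's inequality, in either direction of time, then yields
\begin{equation}\label{energy}
E\|y(t)\|_{X_s}^2\le CE\|y(t')\|_{X_s}^2+CE\int_0^T\big(\|f\|^2_{X_s}+\|g\|_{X_s}^2\big)dt,\qquad t,t'\in[0,T].
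\end{equation}

\section{A weighted estimate for the stationary operator}

For $r\ge1$ and $\tau\in\R$ put $\Lambda=(|\tau|+r^{2m})^{1/2m}$ and
\begin{gather*}
M=\nabla\alpha\cdot\nabla+\tfrac12\Delta\alpha,\qquad L=e^{r\alpha}(-\Delta)e^{-r\alpha}=-\Delta-r^2|\nabla\alpha|^2+2rM,\\
P=e^{r\alpha}Ae^{-r\alpha}=L^m=A+rR,\qquad R\in\cP^{2m-1}.
\end{gather*}
Note that $M^*=-M$ and $r^{\kappa/2}\le\Lambda$. By Lemma \ref{scale} and interpolation, $r\|Ru\|\le C\Lambda\|u\|_{2m-1,\Lambda}\le\frac12\|u\|_{2m,\Lambda}+C\Lambda^{2m}\|u\|$. Hence
\begin{equation}\label{ell}
\|u\|_{2m,\Lambda}\le C\big(\|(P-\tau)u\|+\Lambda^{2m}\|u\|\big),\qquad u\in X_{2m}.
\end{equation}
Finally, set
$$B_r(u)=\int_{\Gamma_0}\big(r^3|\Delta u|^2+r|\partial_\nu\Delta u|^2\big)d\Gamma ,$$
so that $B_r=0$ when $\Gamma_0=\emptyset$.

\begin{theorem}\label{S}
Let $K\subset\overline G$ be compact, with $\nabla\alpha\ne0$ and $\nabla^2\alpha>0$ on $K$. Let $\Gamma_0\subset\Gamma$ be relatively open and contain $\Gamma_+=\{x\in K\cap\Gamma:\partial_\nu\alpha\ge0\}$. Suppose that $\Gamma_0=\emptyset$ or $m=2$. Then there are $C,r_0$ such that
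\begin{equation}\label{stat}
r^\kappa\Lambda^{4m-2}\|u\|^2\le C\big(\|(P-\tau)u\|^2+B_r(u)\big)
\end{equation}
for all $r\ge r_0$, all $\tau\in\R$ and all $u\in X_{2m}$ supported in $K$.
\end{theorem}

Write $F=(P-\tau)u$. In Section \ref{high} we find $N$ such that (\ref{stat}) holds for $|\tau|\ge Nr^{2m}$. In Section \ref{low} we prove it for $|\tau|\le Nr^{2m}$, for any fixed $N$.

\subsection{The case $|\tau|\ge Nr^{2m}$}\label{high}

Let $\tau\le-Nr^{2m}$ with $N\ge1$. Then $((A-\tau)u,u)\ge\frac12\|u\|^2_{m,\Lambda}$, whereas
$$r|(Ru,u)|\le r\|Ru\|_{1-m,\Lambda}\|u\|_{m-1,\Lambda}\le C(r/\Lambda)\|u\|^2_{m,\Lambda}.$$
For large $N$ we get $\Lambda^{2m}\|u\|\le C\|F\|$, which implies (\ref{stat}).

Now let $\tau=k^{2m}\ge Nr^{2m}$ with $k>0$. Thus $r/k$ is small when $N$ is large. Note that $Mu\in H^{2m-1}\cap H_0^{m-1}$, and put
$$I_1=\|u\|_{H^m_k},\qquad I_2=\|Mu\|_{H_k^{m-1}}.$$

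\textbf{Step 1.} We show that
\begin{equation}\label{top}
I_1\le C\big(\|\nabla^mu\|+k^{-m}\|F\|\big),\qquad I_2\le C\big(\|\nabla^{m-1}Mu\|+k^{-m}\|F\|+k^{-1}I_1\big).
\end{equation}
Suppose that $v\in H_0^q(G)$, $q\ge1$, and $S\ge0$ satisfy
$$|(v,(P^*-\tau)\phi)|\le S\|\phi\|_{H_k^{2m}}\quad\text{for all }\phi\in C_c^\infty(G).$$
Let $d_\Gamma=\dist(\cdot,\Gamma)$. Let $\phi\in C_c^\infty(G)$ be the mollification at scale $\delta$ of $v\mathbf 1_{\{d_\Gamma>2\delta\}}$. By Hardy's inequality and the usual bounds for mollifiers,
$$\|v-\phi\|\le C\delta\|\nabla v\|,\qquad\|\nabla^l\phi\|\le C\delta^{-l}\|v\|\quad(0\le l\le2m).$$
Take $\delta=C_1/k$ with $C_1\ge1$, and suppose $k\ge C_1r$. Then $\|P^*\phi\|\le C\delta^{-2m}\|v\|$. We fix $C_1$ so large that this is at most $\frac12\tau\|v\|$. It follows that $|(v,\phi)|\le\frac12\|v\|^2+CS\|v\|$. Since $\|v\|^2=(v,v-\phi)+(v,\phi)$, we obtain
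$$\|v\|\le C(k^{-1}\|\nabla v\|+S).$$
With $\|\nabla^lv\|\le\|v\|^{1-l/q}\|\nabla^qv\|^{l/q}$ and Young's inequality, this gives
$$\|v\|_{H^q_k}\le C(\|\nabla^qv\|+k^qS).$$
For $v=u$ take $q=m$ and $S=k^{-2m}\|F\|$. For $v=Mu$ we have $(P-\tau)v=MF+[P,M]u$ in distributions, with $[P,M]\in\cP^{2m}$. So we can take $q=m-1$ and $S=C(k^{1-2m}\|F\|+\|u\|)$. This proves (\ref{top}).

\textbf{Step 2.} We show that, for large $N$,
\begin{equation}\label{mult}
I_1^2\le Cr^{-1}k^{2-2m}\|F\|^2+C\int_{\Gamma_+}|\nabla^mu|^2d\Gamma .
\end{equation}
The part of degree $2m$ in $(\xi,r)$ of the symbol of $P$ is
$$\big(|\xi|^2-r^2|\nabla\alpha|^2+2ir\nabla\alpha\cdot\xi\big)^m=|\xi|^{2m}+r^2p_1+\big(2mr|\xi|^{2m-2}+r^3p_2\big)\,i\nabla\alpha\cdot\xi .$$
Here $p_1,p_2$ are real polynomials in $(\xi,r)$, homogeneous of degrees $2m-2$ and $2m-4$. Choose $R_1=R_1^*\in\cP^{2m-2}$ and $R_2\in\cP^{2m-4}$ with these leading symbols. Then
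\begin{equation}\label{dec}
P=A+2mr(-\Delta)^{m-1}M+r^2R_1+r^3R_2M+rR_3,\qquad R_3\in\cP^{2m-2},
\end{equation}
because the remainder belongs to $\cP^{2m-1}$ and vanishes at $r=0$. We pair each term of (\ref{dec}), applied to $u$, with $Mu$.

On $\Gamma$ we have $\nabla^{m-1}Mu=\partial_\nu\alpha\,\partial_\nu\nabla^{m-1}u$ and $|\partial_\nu\nabla^{m-1}u|=|\nabla^mu|$. Integrating by parts $m$ times,
$$(Au,Mu)=(\nabla^mu,\nabla^mMu)-\int_\Gamma\partial_\nu\alpha|\nabla^mu|^2d\Gamma .$$
Also $\re(\nabla^mu,M\nabla^mu)=\frac12\int_\Gamma\partial_\nu\alpha|\nabla^mu|^2d\Gamma$, and
$$\re(\nabla^mu,[\nabla^m,M]u)=m\sum_{l,q}\big(\alpha_{x_lx_q}\partial_l\nabla^{m-1}u,\partial_q\nabla^{m-1}u\big)+O(\|u\|_{H^m}\|u\|_{H^{m-1}}).$$
Since $\supp u\subset K$, there is $c>0$ such that
$$\re(Au,Mu)\ge c\|\nabla^mu\|^2-Ck^{-1}I_1^2-C\int_{\Gamma_+}|\nabla^mu|^2d\Gamma .$$

The second term of (\ref{dec}) contributes $2mr\|\nabla^{m-1}Mu\|^2$.

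For $v\in C_c^\infty(G)$ we have $2\re(R_1v,Mv)=([R_1,M]v,v)$, which is $O(\|v\|^2_{H_k^{m-1}})$. After $m-1$ integrations by parts, the form $(R_1v,Mv)$ is continuous on $H_0^m$. So the bound extends to $u$, and
$$r^2|\re(R_1u,Mu)|\le C(r/k)^2I_1^2 .$$
In the last two terms we integrate by parts $m-2$ and $m-1$ times, respectively:
$$r^3|(R_2Mu,Mu)|\le C(r/k)^2rI_2^2,\qquad r|(R_3u,Mu)|\le C(r/k)I_1I_2 .$$

Finally, $\re(\tau u,Mu)=0$ and $|(F,Mu)|\le k^{1-m}\|F\|I_2$. Combining these estimates with (\ref{top}), we get
$$I_1^2+rI_2^2\le C\Big(k^{1-m}\|F\|I_2+rk^{-2m}\|F\|^2+\frac rk(I_1^2+rI_2^2)+\int_{\Gamma_+}|\nabla^mu|^2d\Gamma\Big).$$
For small $r/k$, Young's inequality gives (\ref{mult}). If $\Gamma_0=\emptyset$, then (\ref{stat}) follows, because $I_1\ge k^m\|u\|$, $\Lambda\le2k$ and $\kappa\le1$.

\textbf{Step 3.} Let $m=2$ and $\Gamma_0\ne\emptyset$. We estimate the boundary term in (\ref{mult}). The function $v=(L-k^2)u\in H^2(G)$ satisfies $(L+k^2)v=F$ and $\|v\|\le CI_1$. On $\Gamma$,
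$$v=-\Delta u,\qquad|v|=|\nabla^2u|,\qquad\partial_\nu v=-\partial_\nu\Delta u+2r\,\partial_\nu\alpha\,\Delta u .$$
Choose $\chi\in C^\infty(\overline G;[0,1])$ equal to $1$ on $\Gamma_+$ and to $0$ on $\Gamma\setminus\Gamma_0$. We have
\begin{gather*}
\re(-\Delta v,\chi^2v)=\|\nabla(\chi v)\|^2-\|v\nabla\chi\|^2-\re\int_\Gamma\chi^2\,\overline v\,\partial_\nu v\,d\Gamma,\\
|((L+\Delta)v,\chi^2v)|\le Cr\big(\|\nabla(\chi v)\|+\|v\|+r\|\chi v\|\big)\|\chi v\|.
\end{gather*}
For small $r/k$, testing the equation for $v$ with $\chi^2v$ therefore gives
$$\|\chi v\|^2_{H^1_k}\le C\big(k^{-2}\|F\|^2+I_1^2+\|\partial_\nu v\|_{L^2(\Gamma_0)}\|\chi v\|_{L^2(\Gamma)}\big).$$
We use the trace inequality
\begin{equation}\label{trace}
k\|\phi\|^2_{L^2(\Gamma)}\le C\|\phi\|^2_{H^1_k},\qquad \phi\in H^1(G),\ k\ge1,
\end{equation}
and the bound $\|\partial_\nu v\|^2_{L^2(\Gamma_0)}\le Cr^{-1}B_r(u)$. They yield
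$$\int_{\Gamma_+}|\nabla^2u|^2d\Gamma\le C\big(k^{-3}\|F\|^2+k^{-1}I_1^2+r^{-1}k^{-2}B_r(u)\big).$$
Inserting this in (\ref{mult}), we get $rk^2I_1^2\le C(\|F\|^2+B_r(u))$ for large $N$. This implies (\ref{stat}).

\subsection{The case $|\tau|\le Nr^{2m}$}\label{low}

Now $\Lambda$ is comparable to $r$, and constants may depend on $N$. We begin with functions that vanish near $\Gamma$.

\begin{lemma}\label{int}
For large $r$ and all $v\in H^{2m}(G)$ with compact support in $K\cap G$,
$$r^{2m-1+\kappa/2}\|v\|\le C\|(P-\tau)v\| .$$
\end{lemma}

\begin{proof}
We have $[L^*,L]=4r[-\Delta-r^2|\nabla\alpha|^2,M]$. So for $\phi\in H^2_0(G)$ and every $\sigma\in\mathbb C$,
\begin{multline*}
\|(L-\sigma)\phi\|^2-\|(L^*-\overline\sigma)\phi\|^2\\
=\int_G\Big(8r\nabla^2\alpha(\nabla\phi,\nabla\overline\phi)+\big(8r^3\nabla^2\alpha(\nabla\alpha,\nabla\alpha)-2r\Delta^2\alpha\big)|\phi|^2\Big)dx .
\end{multline*}
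If $\supp\phi\subset K$ and $r$ is large, we obtain, uniformly in $\sigma$,
\begin{equation}\label{lap}
r^{3/2}\|\phi\|\le C\|(L-\sigma)\phi\|.
\end{equation}
Let $\sigma_1,\dots,\sigma_m$ be the roots of $\sigma^m=\tau$, so that $P-\tau=\prod_l(L-\sigma_l)$. Using (\ref{lap}) $m$ times gives $r^{3m/2}\|v\|\le C\|(P-\tau)v\|$. This is the assertion for $n\ge2$.

Let $n=1$. For $\phi\in H_0^1(G)$ supported in $K$,
$$\|(\partial-r\alpha')\phi\|^2=\|\phi'\|^2+r^2\|\alpha'\phi\|^2+r(\alpha''\phi,\phi)\ge cr^2\|\phi\|^2 .$$
Hence $\|Pv\|\ge2c_0r^{2m}\|v\|$ for some $c_0>0$, which settles the case $|\tau|\le c_0r^{2m}$. Otherwise $|\sigma_l|\ge cr^2$, and Lagrange interpolation gives
$$v=\sum_{l=1}^m\frac1{m\sigma_l^{m-1}}\prod_{q\ne l}(L-\sigma_q)v .$$
Applying (\ref{lap}) with $\sigma=\sigma_l$ to the $l$-th product, we get $\|v\|\le Cr^{2-2m-3/2}\|(P-\tau)v\|$.
\end{proof}

The next lemma concerns constant coefficients in $\R^n_+=\{x_n>0\}$. Its point is that an arbitrarily small exponential weight on the left removes every loss due to multiple characteristic roots.

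\begin{lemma}\label{half}
Let $\delta,N'>0$, $\eta\in\R^n$ and $\tau\in\R$, with $|\eta|,|\tau|\le N'$. Put $P_\eta=(-\sum_q(\partial_q-\eta_q)^2)^m$. If $v\in H^{2m}\cap H^m_0(\R^n_+)$ has bounded support, then
$$\|e^{-\delta x_n}v\|_{H^{2m}(\R^n_+)}\le C\|(P_\eta-\tau)v\|_{L^2(\R^n_+)}+C\sum_{q=m}^{2m-1}\|\partial_n^qv(\cdot,0)\|_{L^2(\R^{n-1})},$$
with $C=C(n,m,N',\delta)$. If $\eta_n\ge\delta$, the sum can be omitted.
\end{lemma}

\begin{proof}
The function $e^{-\delta x_n}v$ solves the equation with $\eta-\delta e_n$ in place of $\eta$ and with source $e^{-\delta x_n}(P_\eta-\tau)v$. By (\ref{adn}) and interpolation, it is enough to estimate its $L^2$ norm.

In the rest of this proof, norms are those of $L^2(0,\infty)$. For $\phi\in H^1(0,\infty)$ and $c\in\mathbb C$,
$$\re\int_0^\infty(\phi'-c\phi)\overline\phi\,dx_n=-\tfrac12|\phi(0)|^2-\re c\,\|\phi\|^2 .$$
Applying this to $\phi$ and to $e^{-\varepsilon x_n}\phi$, we find
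\begin{gather}
\|\phi\|\le(\re c)^{-1}\|\phi'-c\phi\|\quad\text{if }\re c>0,\label{o1}\\
\|e^{-\varepsilon x_n}\phi\|\le\frac{\|e^{-\varepsilon x_n}(\phi'-c\phi)\|}{|\re c-\varepsilon|}+\frac{|\phi(0)|}{|\re c-\varepsilon|^{1/2}}\quad\text{if }\varepsilon\ge0,\ \re c\ne\varepsilon.\label{o2}
\end{gather}

Let $\widehat v(\xi',x_n)$ be the Fourier transform of $v$ in the tangential variables, and fix $\xi'$. The operator $P_\eta-\tau$ becomes
$$(-1)^m\prod_{l=1}^m(\partial_n-c_l^+)(\partial_n-c_l^-),\qquad c_l^\pm=\eta_n\pm\mu_l,\qquad\mu_l^2=\sum_{q<n}(\xi_q+i\eta_q)^2-\sigma_l,$$
where $\re\mu_l\ge0$ and the $\sigma_l$ are the $m$-th roots of $\tau$. Let $\widehat F$ be the image of $\widehat v$ under this operator. Among the $2m+1$ points $q\delta/2m$, $0\le q\le2m$, there is one, $\varepsilon$, at distance at least $\delta/4m$ from all the numbers $\re c_l^\pm$.

Suppose first that $\re c_l^+\ge\delta$ for all $l$. By (\ref{o1}), the function $\phi=\prod_l(\partial_n-c_l^-)\widehat v$ satisfies $\|\phi\|\le\delta^{-m}\|\widehat F\|$. Any product of fewer than $m$ first order factors applied to $\widehat v$ vanishes at $x_n=0$. So $m$ applications of (\ref{o2}) give
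$$\|e^{-\delta x_n}\widehat v\|\le\|e^{-\varepsilon x_n}\widehat v\|\le(4m/\delta)^m\|\phi\|\le C\|\widehat F\| .$$
This case covers all $\xi'$ if $\eta_n\ge\delta$. For general $\eta$ it covers $|\xi'|\ge C$.

For the remaining $\xi'$, the $c_l^\pm$ are bounded. Then $2m$ applications of (\ref{o2}) give
$$\|e^{-\delta x_n}\widehat v\|\le C\|\widehat F\|+C\sum_{q=m}^{2m-1}|\partial_n^q\widehat v(\xi',0)| .$$
We square and integrate in $\xi'$.
\end{proof}

We transfer this estimate to $G$. Put
$$\cN_\delta(u)^2=\sum_{q=0}^{2m}r^{2(2m-q)}\|e^{-\delta rd_\Gamma}\nabla^qu\|^2 .$$

\begin{lemma}\label{layer}
In the setting of Theorem \ref{S}, there is $\delta_0>0$ such that, for large $r$ and $|\tau|\le Nr^{2m}$,
$$\cN_{\delta_0}(u)\le C\big(\|F\|+B_r(u)^{1/2}+r^{-m}\cN_0(u)\big).$$
\end{lemma}

\begin{proof}
By compactness, there is $\delta_0>0$ such that each $x_*\in\Gamma$ with $\dist(x_*,K)\le\delta_0$ satisfies
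\begin{equation}\label{alt}
\partial_\nu\alpha(x_*)\le-2\delta_0\qquad\text{or}\qquad\dist(x_*,\Gamma\setminus\Gamma_0)\ge\delta_0 .
\end{equation}
The second alternative can occur only if $\Gamma_0\ne\emptyset$, and then $m=2$. We claim that, for fixed $0\le\delta'<\delta\le\delta_0$,
\begin{equation}\label{onestep}
\cN_\delta(u)\le C\big(\|F\|+B_r(u)^{1/2}+r^{-1/2}\cN_{\delta'}(u)\big).
\end{equation}
The lemma follows by applying (\ref{onestep}) $2m$ times, with $\delta-\delta'=\delta_0/2m$.

Take a partition of unity $\{\chi_l\}$ of $\R^n$ subordinate to cubes of side $2r^{-1/2}$ with bounded overlap, such that $|\partial^\beta\chi_l|\le C_\beta r^{|\beta|/2}$. Put $u_l=\chi_lu$. Then
\begin{equation}\label{pu}
\begin{gathered}
\cN_\delta(u)^2\le C\sum_l\cN_\delta(u_l)^2,\qquad\sum_l\cN_{\delta'}(u_l)^2\le C\cN_{\delta'}(u)^2,\\
\sum_l\|e^{-\delta'rd_\Gamma}(P-\tau)u_l\|^2\le C\|F\|^2+Cr^{-1}\cN_{\delta'}(u)^2 .
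\end{gathered}
\end{equation}
If $d_\Gamma\ge r^{-1/2}$ on $\supp u_l$, then
$$\cN_\delta(u_l)\le e^{-(\delta-\delta')r^{1/2}}\cN_{\delta'}(u_l)\le Cr^{-1/2}\cN_{\delta'}(u_l).$$

Otherwise, $\supp u_l$ lies within distance $Cr^{-1/2}$ of a point $x_*\in\Gamma$, and $x_*$ satisfies (\ref{alt}) when $r$ is large. Choose boundary normal coordinates $\tilde x$ centred at $x_*$, with $\tilde x_n=d_\Gamma$ and with orthogonal Jacobian matrix at $x_*$. These charts and their inverses can be taken with derivatives bounded uniformly in $x_*$. Let $\eta$ be $\nabla\alpha(x_*)$ in these coordinates, so that $\eta_n=-\partial_\nu\alpha(x_*)$. On $\supp u_l$,
\begin{equation}\label{freeze}
P=P_{r\eta}+\sum_{|\beta|\le2m}r^{2m-|\beta|}c_\beta\,\partial_{\tilde x}^\beta,\qquad|c_\beta|\le C(|\tilde x|+r^{-1})\le Cr^{-1/2}.
\end{equation}
Apply Lemma \ref{half} to $v(\tilde x)=e^{-\delta'\tilde x_n}u_l(\tilde x/r)$, with $(\eta-\delta'e_n,\ r^{-2m}\tau,\ \delta-\delta')$ in place of $(\eta,\tau,\delta)$. Scaling back and using (\ref{freeze}), we obtain
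$$\cN_\delta(u_l)^2\le C\|e^{-\delta'rd_\Gamma}(P-\tau)u_l\|^2+\frac Cr\cN_{\delta'}(u_l)^2+C\sum_{q=m}^{2m-1}r^{4m-2q-1}\|\partial_\nu^qu_l\|^2_{L^2(\Gamma)} .$$
In the first alternative of (\ref{alt}) we have $\eta_n-\delta'\ge\delta-\delta'$, so the last sum can be omitted. In the second, $m=2$ and $\Gamma\cap\supp u_l\subset\Gamma_0$. Since $u=\partial_\nu u=0$ on $\Gamma$, we have there $\partial_\nu^2u=\Delta u$ and $|\partial_\nu^3u-\partial_\nu\Delta u|\le C|\Delta u|$. Hence the boundary terms add up to at most $CB_r(u)$. Summing over $l$ and using (\ref{pu}) proves (\ref{onestep}).
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{S}]
Let $\chi\in C^\infty(\R)$ vanish on $(-\infty,1]$ and equal $1$ on $[2,\infty)$. Put $v=\chi(rd_\Gamma)u$. The weight $e^{-\delta_0rd_\Gamma}$ is bounded below on $\{d_\Gamma\le2/r\}$, so
$$r^{2m}\|u-v\|+\|(P-\tau)v\|\le C\|F\|+C\cN_{\delta_0}(u).$$
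By (\ref{ell}), $\cN_0(u)\le C(\|F\|+r^{2m}\|u\|)$. Lemmas \ref{int} and \ref{layer} now give
$$r^{2m-1+\kappa/2}\|u\|\le C\big(\|F\|+B_r(u)^{1/2}+r^m\|u\|\big).$$
Since $2m-1+\kappa/2\ge3m/2$, the last term is absorbed for large $r$.
\end{proof}

\subsection{The estimate at other Sobolev levels}

\begin{proposition}\label{res}
The following hold for large $r$, uniformly in $\tau\in\R$.

i) Assume (I) and let $j\in\{0,\dots,2m-1\}$. If $u\in X_j$ and $(P-\tau)u\in X_{j-2m+1}$, then
$$r^\kappa\|u\|^2_{j,r}\le C\big(\|(P-\tau)u\|^2_{j-2m+1,r}+r\|u\|^2_{H^j_r(G_0)}\big).$$

ii) Assume (B) and $m=2$. If $u\in X_4$, then $r^\kappa\|u\|_{3,r}^2\le C(\|(P-\tau)u\|^2+B_r(u))$.
\end{proposition}

\begin{proof}
In the setting of Theorem \ref{S}, estimates (\ref{ell}) and (\ref{stat}) give
\begin{equation}\label{toplevel}
r^\kappa\|u\|^2_{2m-1,\Lambda}\le r^\kappa\Lambda^{-2}\|u\|^2_{2m,\Lambda}\le C\big(\|(P-\tau)u\|^2+B_r(u)\big).
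\end{equation}
With $K=\overline G$, this proves ii).

To prove i), let $\mathcal U$ be the set of $x\in\overline G$ at which $\nabla\alpha\ne0$, $\nabla^2\alpha>0$ and, if $x\in\Gamma$, $\partial_\nu\alpha<0$. It is relatively open in $\overline G$. We claim that for every compact $K\subset\mathcal U$ and large $r$,
\begin{equation}\label{ind}
r^{\kappa/2}\|u\|_{j,\Lambda}\le C\|F\|_{j-2m+1,\Lambda}
\end{equation}
whenever $u\in X_j$, $\supp u\subset K$ and $F=(P-\tau)u\in X_{j-2m+1}$. Such a $u$ belongs to $X_{j+1}$, because $Au=F+\tau u-rRu\in X_{j-2m+1}$. For $j=2m-1$, the claim is (\ref{toplevel}) with $\Gamma_0=\emptyset$.

Suppose the claim holds at level $j+1\le2m-1$ for every $K$. Choose $\zeta\in C^\infty(\overline G)$ equal to $1$ near $K$ and supported in $\mathcal U$. Put $v=(A+\Lambda^{2m})^{-1}F$, so that $\|v\|_{j+1,\Lambda}=\|F\|_{j-2m+1,\Lambda}$. Since $\zeta F=F$,
$$(P-\tau)(u-\zeta v)=(\tau+\Lambda^{2m})\zeta v-[A,\zeta]v-rR(\zeta v).$$
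By Lemma \ref{scale}, the norm $\|\cdot\|_{j-2m+2,\Lambda}$ of the right-hand side is at most $C\Lambda\|v\|_{j+1,\Lambda}$. The claim at level $j+1$, for the set $\supp\zeta$, gives
$$r^{\kappa/2}\|u-\zeta v\|_{j,\Lambda}\le r^{\kappa/2}\Lambda^{-1}\|u-\zeta v\|_{j+1,\Lambda}\le C\|v\|_{j+1,\Lambda}.$$
The same bound holds for $r^{\kappa/2}\|\zeta v\|_{j,\Lambda}$. This proves (\ref{ind}) by descending induction. As $j\ge0\ge j-2m+1$, we may replace $\Lambda$ by $r$ on both sides of (\ref{ind}).

By (I), the compact set $\overline G\setminus\mathcal U$ lies in $O$. Choose $\chi_0,\chi_1\in C_c^\infty(O)$ with $\chi_0=1$ near this set and $\chi_1=1$ near $\supp\chi_0$. For $u$ as in i),
$$(P-\tau)((1-\chi_0)u)=(1-\chi_0)(P-\tau)u-[P,\chi_0](\chi_1u),\qquad[P,\chi_0]\in\cP^{2m-1}.$$
Apply (\ref{ind}) to $(1-\chi_0)u$ and use Lemma \ref{scale}. Since $\|\chi_qu\|_{j,r}\le C\|u\|_{H^j_r(G_0)}$ for $q=0,1$, and $\kappa\le1$, we obtain i).
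\end{proof}

\section{Proof of Theorem \ref{T1} and Corollary \ref{C1}}

\subsection{Proof of Theorem \ref{T1}}

\textbf{Step 1.} We first treat a weight that does not depend on time. Let $r$ be large and $\zeta\in C_c^\infty(0,T)$. Put
\begin{equation}\label{uFP}
u=\zeta e^{r\alpha}y,\qquad F=e^{r\alpha}(\zeta f+i\zeta'y),\qquad\Phi=\zeta e^{r\alpha}g,
\end{equation}
extended by zero to $t\in\R$. Then $i\,du+Pu\,dt=F\,dt+\Phi\,dw$. We show that, with $C$ independent of $\zeta$, $r$ and $T$,
\begin{equation}\label{frozen}
r^\kappa E\int_\R\|u\|_{j,r}^2dt\le CE\int_\R\Big(r\|u\|^2_{H^j_r(G_0)}+\|F\|^2_{j-2m+1,r}+r\|\Phi\|^2_{j-m+\frac12,r}\Big)dt .
\end{equation}

We remove the noise with a damped stochastic convolution. For $\gamma\in\{0,1\}$ let
$$D=r^\gamma(A+r^{2m})^{1-\gamma/2m},\qquad v(t)=-i\int_0^te^{(t-t')(iA-D)}\Phi(t')\,dw(t')\quad(t\ge0),$$
and let $v(t)=0$ for $t<0$. In an eigenbasis of $A$, these are scalar It\^o integrals, and $i\,dv+Av\,dt=-iDv\,dt+\Phi\,dw$. It\^o's isometry and $\int_0^\infty e^{-2tD}dt=(2D)^{-1}$ give, for every $s$,
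\begin{equation}\label{conv}
E\int_\R\|v\|_{s,r}^2dt=\frac1{2r^\gamma}E\int_\R\|\Phi\|^2_{s-m+\frac\gamma2,r}dt .
\end{equation}
The difference $U=u-v$ has no martingale part. Almost surely, each of its components in the eigenbasis is locally absolutely continuous on $\R$, and
\begin{equation}\label{path}
iU_t+PU=F_1,\qquad F_1=F-rRv+iDv .
\end{equation}

In this section we take $\gamma=1$ and $s=j$. Lemma \ref{scale} gives
$$\|F_1\|_{j-2m+1,r}\le\|F\|_{j-2m+1,r}+Cr\|v\|_{j,r}.$$
So, almost surely, $U\in L^2(\R;X_j)$ and $F_1\in L^2(\R;X_{j-2m+1})$. Their Fourier transforms in $t$ satisfy $(P-\tau)\widehat U(\tau)=\widehat F_1(\tau)$ for a.e.\ $\tau$. Proposition \ref{res} i) and Plancherel's theorem yield
$$r^\kappa\int_\R\|U\|^2_{j,r}dt\le C\int_\R\big(\|F_1\|^2_{j-2m+1,r}+r\|U\|^2_{H^j_r(G_0)}\big)dt\quad\text{a.s.}$$
Substitute $U=u-v$ and take expectations. All the terms containing $v$ are bounded by $Cr^2E\int_\R\|v\|_{j,r}^2dt$. Thus (\ref{conv}) gives (\ref{frozen}).

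\textbf{Step 2.} We pass to the weight $\theta$. Fix a real $\omega\in C_c^\infty(-1,1)$ with $\sum_{r\in\mathbb Z}\omega(\cdot-r)^2=1$. For $r\in\mathbb Z$ put
$$\zeta_r(t)=\omega(\rho(t)-r)\in C_c^\infty(0,T).$$
Since $|\rho'|\le T\rho^2/\lambda$, we have
$$\sum_r\zeta_r^2=1,\qquad\sum_r|\zeta_r'|^2\le CT^2\lambda^{-2}\rho^4 .$$
Moreover $\rho\ge4\lambda/T^2\ge4\lambda_0$, so only large $r$ occur.

On $\supp\zeta_r$ we have $|\rho-r|\le1$. There the functions $e^{\pm(\rho-r)\alpha}$ are uniformly bounded in $W^{2m,\infty}(G)$. By Lemma \ref{scale} ii), the norms $\|e^{r\alpha}\phi\|_{s,r}$ and $\|\theta\phi\|_{s,\rho}$ are then uniformly equivalent for $|s|\le2m$. The same is true of the local norms on $G_0$.

Use (\ref{frozen}) with $\zeta=\zeta_r$, multiply by $r^p$, and sum over $r$. We obtain (\ref{car1}) with the following additional term on the right:
$$\frac{CT^2}{\lambda^{2}}E\int_0^T\rho^{p+4}\|\theta y\|^2_{j-2m+1,\rho}dt\le\frac{CT^2}{\lambda^{2}}E\int_0^T\rho^{p+6-4m}\|\theta y\|^2_{j,\rho}dt .$$
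The left-hand side of (\ref{car1}) is finite, because $\alpha<0$ on $\overline G$. Since $6-4m\le\kappa$ and $\lambda\ge\lambda_0T$, the additional term is absorbed when $\lambda_0$ is large. This proves (\ref{car1}). Estimate (\ref{carL2}) follows from Lemma \ref{scale} i). \qed

\begin{remark}
Let $W$ be a differential operator of order $q$ with coefficients in $C^\infty(\overline G)$, where $q<3m/2$ if $n\ge2$ and $q\le2m-1$ if $n=1$. By Lemma \ref{scale} iii), $\|\theta Wy\|_{j-2m+1,\rho}\le C\rho^{q-2m+1}\|\theta y\|_{j,\rho}$, and $2(q-2m+1)<\kappa$. So Theorem \ref{T1} also holds for $A+W$. This covers the mixed dispersion operator $\Delta^2+c\Delta$.
\end{remark}

\subsection{Proof of Corollary \ref{C1}}

Apply (\ref{carL2}) with $ay+f$ and $by+g$ in place of $f$ and $g$. Since $4m-2+\kappa\ge3m>2m$, the terms containing $a$ and $b$ are absorbed for large $\lambda$. Fix such a $\lambda$. Every function $\rho^q\theta^2$ is bounded on $Q$, and is bounded below by a positive constant for $T/4\le t\le3T/4$. Hence
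$$E\int_{T/4}^{3T/4}\|y\|^2dt\le CE\int_0^T\big(\|y\|^2_{L^2(G_0)}+\|f\|^2+\|g\|^2\big)dt .$$
We conclude by integrating (\ref{energy}), with $s=0$, over $t'\in(T/4,3T/4)$. \qed

\section{Proof of Theorem \ref{T2} and Corollary \ref{C2}}

\subsection{Proof of Theorem \ref{T2}}

Define $u,F,\Phi$ by (\ref{uFP}), and define $v$ and $U$ as before, now with $\gamma=0$. By (\ref{conv}),
$$E\int_\R\|v\|^2_{4,r}dt=\frac12E\int_\R\|\Phi\|^2_{2,r}dt .$$
In particular $U\in L^2(\R;X_4)$ a.s. Lemma \ref{scale} and (\ref{trace}) give
$$\|F_1\|\le\|F\|+C\|v\|_{4,r},\qquad r^\kappa\|v\|_{3,r}^2+B_r(v)\le C\|v\|^2_{4,r}.$$
The two traces in $B_r$ are bounded operators on $X_4$, so they commute with the Fourier transform in $t$. Applying Proposition \ref{res} ii) to the Fourier transform of (\ref{path}), we get
\begin{equation}\label{frozen2}
r^\kappa E\int_\R\|u\|^2_{3,r}dt\le CE\int_\R\big(B_r(u)+\|F\|^2+\|\Phi\|_{2,r}^2\big)dt .
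\end{equation}
On $\Gamma$,
$$\Delta(e^{r\alpha}y)=e^{r\alpha}\Delta y,\qquad\partial_\nu\Delta(e^{r\alpha}y)=e^{r\alpha}(\partial_\nu\Delta y+3r\,\partial_\nu\alpha\,\Delta y).$$
Therefore
$$B_r(u)\le C|\zeta|^2\int_{\Gamma_0}e^{2r\alpha}\big(r^3|\Delta y|^2+r|\partial_\nu\Delta y|^2\big)d\Gamma .$$
Take $\zeta=\zeta_r$ in (\ref{frozen2}) and sum over $r$, as in Step 2 of Section 4.1. We obtain (\ref{car2}) with the additional term
$$CT^2\lambda^{-2}E\int_0^T\rho^4\|\theta y\|^2dt\le C\lambda_0^{-2}E\int_0^T\rho^{-2}\|\theta y\|^2_{H^3_\rho}dt .$$
It is absorbed for large $\lambda_0$, since $\kappa\ge0$ when $m=2$. \qed

\subsection{Proof of Corollary \ref{C2}}

By Section 2, $y\in\LF(0,T;X_4)$, so Theorem \ref{T2} applies. We have
$$\|\theta ay\|^2+\|\theta by\|^2_{H^2_\rho}\le C\rho^{-2}\|\theta y\|^2_{H^3_\rho},$$
and these terms are absorbed for large $\lambda$. Fixing $\lambda$, we obtain
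$$E\int_{T/4}^{3T/4}\|y\|^2_{X_3}dt\le CE\int_0^T\big(\|\Delta y\|^2_{L^2(\Gamma_0)}+\|\partial_\nu\Delta y\|^2_{L^2(\Gamma_0)}+\|f\|^2+\|g\|^2_{X_2}\big)dt .$$
We conclude with (\ref{energy}) for $s=3$. \qed

\section{Proof of Corollary \ref{C3} and Theorem \ref{T3}}

The value $z(0)$ is deterministic by (H2). The process $z$ solves (\ref{eqab}) with $(a,b,f,g)$ replaced by $(\overline a,0,-i\overline bZ,Z)$. Corollary \ref{C3} therefore follows from Corollaries \ref{C1} and \ref{C2} at $t=T$.

For Theorem \ref{T3} we use the duality argument of \cite{Lu2,Gao}. Let $z_T$ range over $L^2(\Omega,\mathcal F_T;X_0)$ in the internal case and over $L^2(\Omega,\mathcal F_T;X_4)$ in the boundary case. Let $(z,Z)$ solve (\ref{back}). In the two cases we have, respectively,
$$\mathcal B^*z=z|_{G_0},\qquad\mathcal B^*z=(\partial_\nu\Delta z,-\Delta z)|_{\Gamma_0}.$$
It\^o's formula, applied in an eigenbasis of $A$, shows that a solution of (\ref{ctrl}) satisfies
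\begin{equation}\label{dual}
E\langle y(T),z_T\rangle-\langle y_0,z(0)\rangle=E\int_0^T\big(-i\langle f,z\rangle-i(h,\mathcal B^*z)_{\mathcal H}+\langle g,Z\rangle\big)dt .
\end{equation}
Define the antilinear functional
$$\mathcal L(z_T)=E\langle y_1,z_T\rangle-\langle y_0,z(0)\rangle+iE\int_0^T\langle f,z\rangle dt .$$
By (\ref{bwp}) and Corollary \ref{C3},
$$|\mathcal L(z_T)|^2\le CE\|z_T\|_{X_s}^2\le CE\int_0^T\big(\|\mathcal B^*z\|_{\mathcal H}^2+\|Z\|^2_{X_s}\big)dt .$$
Thus $\mathcal L$ is a well-defined bounded functional of the pair $(\mathcal B^*z,Z)$, on a subspace of $\LF(0,T;\mathcal H)\times\LF(0,T;X_s)$. The Hahn--Banach and Riesz theorems give $h\in\LF(0,T;\mathcal H)$ and $g\in\LF(0,T;X_{-s})$ such that
$$\mathcal L(z_T)=E\int_0^T\big(-i(h,\mathcal B^*z)_{\mathcal H}+\langle g,Z\rangle\big)dt\quad\text{for all }z_T .$$
With these controls, (\ref{dual}) reads $E\langle y(T)-y_1,z_T\rangle=0$ for all $z_T$. Hence $y(T)=y_1$ a.s. \qed

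\end{document}
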